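# Counting Subproblems in Decomposition Methods: A Tight Deterministic Bound for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs with $N$ blocks and $m$ coupling constraints and count the block subproblems that a coordinator has to pose. The coordinator may select blocks adaptively and may add any closed convex function of the resource vector to the objective of a block. This covers price-directive, resource-directive and augmented Lagrangian decomposition.

Suppose that the blocks are strictly convex quadratics whose dual Hessians are at least $I/N$ and sum to at most $\kappa I$. We prove that the deterministic worst-case cost of a factor-two approximation is $\Theta(N\min\{m,\sqrt\kappa\})$, provided that $N\ge2$ and $\min\{m,\sqrt\kappa\}$ exceeds an absolute constant. It follows that cutting-plane methods which solve every block at every price are optimal among deterministic methods up to a factor $O(\ln(1/\varepsilon))$. This holds for normalized Lipschitz dual functions, $N\ge2$, large $m$ and accuracy $\varepsilon\le1/(10m^3)$. Randomization changes the answer: in the quadratic class, $N+m$ subproblems suffice up to logarithmic factors.

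MSC: 90C25, 90C20, 90C06, 90C60

Keywords: decomposition methods, oracle complexity, finite sums, convex quadratic programming, cutting-plane methods.

## 1 Problem Formulation and Assumptions

We study block-structured programs

$$(P)\begin{cases} c_1(y_1)+\dots+c_N(y_N)\to\inf\\ y_1+\dots+y_N=b\\ y_1,\dots,y_N\in\mathbb R^m.\end{cases}$$

The vector $y_k$ is the contribution of block $k$ to the coupling constraints, and $c_k(y_k)$ is the least cost at which the block can deliver it. Local variables and local constraints are hidden in the closed proper convex function $c_k$. We write $f^*$ for the optimal value. The Lagrangian dual function is

$$\varphi(\lambda)=\langle b,\lambda\rangle+\sum_{k=1}^N\inf_y\{c_k(y)-\langle\lambda,y\rangle\}.$$

A decomposition method knows $b$ and learns about the blocks by posing subproblems.

**Definition 1 (Oracle)** *A call consists of an index $k$ and a closed proper convex function $\psi$ on $\mathbb R^m$. The oracle returns a minimizer $y$ of $c_k+\psi$, the cost $c_k(y)$, and a multiplier $\lambda\in\partial c_k(y)$ with $-\lambda\in\partial\psi(y)$, whenever these exist.*

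A *price call* has $\psi=-\langle\lambda,\cdot\rangle$. In a *resource call*, $\psi$ is the indicator function of a point. Quadratic functions $\psi$ give augmented Lagrangian subproblems with arbitrary penalty matrices. A *pass* consists of one call to every block. Only calls are counted, so the coordinator has unlimited memory and computing power.

Our main results concern the following class. Here $\preceq$ is the semidefinite order, and norms are Euclidean or spectral.

**Assumption 2** *We have $\|b\|=1$ and $c_k(y)=\frac12\langle y,A_k^{-1}y\rangle$ with symmetric matrices satisfying*

$$A_k\succeq I/N,\qquad A:=A_1+\dots+A_N\preceq\kappa I .$$

*The number $\kappa$ is known and the matrices are unknown.*

Under this assumption every call has a unique answer, and this answer satisfies $y=A_k\lambda$. Moreover,

$$\varphi(\lambda)=\langle b,\lambda\rangle-\tfrac12\langle\lambda,A\lambda\rangle,\qquad f^*=\max\varphi=\tfrac12\langle b,A^{-1}b\rangle.$$

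We distinguish three tasks:

- **Value:** find a number in $[f^*/2,\,2f^*]$.
- **Dual:** find $\lambda$ with $\varphi(\lambda)\ge f^*/2$.
- **Primal:** find a feasible point of $(P)$ with cost at most $2f^*$.

## 2 The Cost of Decomposition

Knobloch [12] solves the Lagrangian dual by a cutting-plane method. His oracle first tests whether the Lagrangian subproblem is bounded and, if so, solves it. For a block-structured program each of these operations is a pass. One may hope to save much of this work by visiting only selected blocks, by sending different prices to different blocks, or by posing other kinds of subproblems. For deterministic methods, the next theorem limits the worst-case saving to a constant factor.

**Theorem 3** *There are absolute constants $\gamma,C>0$ with the following property. Let $N\ge2$ and $\min\{m,\sqrt\kappa\}\ge C$. Every deterministic method that solves one of the three tasks for all programs satisfying Assumption 2 makes at least*

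$$\gamma\,N\min\{m,\sqrt\kappa\}$$

*calls on some such program. Conversely, $N\min\{m,\lceil\sqrt\kappa\,\rceil\}$ price calls suffice for all three tasks.*

For $\kappa\ge m^2$, a deterministic method therefore needs a constant fraction of the $Nm$ calls that would reveal every matrix $A_k$. Section 5 draws consequences for general convex programs and for unbounded subproblems.

The restriction to deterministic methods is essential.

**Theorem 4** *Let Assumption 2 hold, let $0<\varepsilon,\delta\le1/2$, and put $\ell=\ln(2Nm\kappa/\delta)$. There is a randomized method that makes*

$$O\big((N+m)\ell^3+N\ln(1/\varepsilon)\big)$$

*price calls in expectation. With probability at least $1-\delta$ it returns a feasible point and a price vector whose duality gap is at most $\varepsilon f^*$.*

For example, take $N=m$, $\kappa=m^2$ and constant $\varepsilon,\delta$. The deterministic cost is of order $m^2$, while the randomized cost is $O(m\ln^3m)$.

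**Remarks**

- For a single matrix accessed through matrix-vector products, the order $\min\{m,\sqrt\kappa\}$ is classical [13].

- The closest lower bounds for sums are those of Agarwal and Bottou [1] and of Woodworth and Srebro [16]. The latter obtain $\Omega(N\sqrt\kappa\ln(1/\varepsilon))$ for deterministic methods with gradient and proximal calls. These constructions choose hidden directions orthogonal to the earlier queries. They need a dimension at least of the order of the number of calls, so they cannot give more than order $N+m$ calls in dimension $m$. To our knowledge, the product $Nm$ was not known to be necessary.

- Dong et al. [7] treat terms that depend on $d_k$ coordinates and obtain bounds of order $\sum_k d_k$ up to logarithms. Their lower bound comes from the bound for a single function. Klein and Young [11] give a related additive bound for Dantzig–Wolfe methods. Our difficulty is that all $N$ blocks share the same $m$ coordinates.

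- Vempala, Wang and Woodruff [15] separate the deterministic and randomized numbers of communicated bits for solving linear systems exactly. That result does not cover real-valued oracles or constant accuracy under polynomial conditioning.

- Our $\kappa$ bounds the condition number of the sum $A$. Individual blocks may be worse conditioned, unlike in [16]. Theorem 3 determines the cost at constant accuracy. It also bounds the cost of higher accuracy from below, but we do not determine the dependence on $\ln(1/\varepsilon)$.

## 3 A Method with Full Passes

Both upper bounds use the same construction of a primal solution.

**Lemma 5** *Let Assumption 2 hold, let $\lambda\in\mathbb R^m$, and put $w=b-A\lambda$. Then the vectors $y_k=A_k\lambda+w/N$ are feasible, and*

$$\sum_k c_k(y_k)-\varphi(\lambda)\le\tfrac12\|w\|^2 .$$

*Proof.*
The vectors sum to $b$. Expanding the squares shows that the left-hand side equals $\frac1{2N^2}\sum_k\langle w,A_k^{-1}w\rangle$. Now use $A_k^{-1}\preceq NI$. ■

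*Proof of the upper bound in Theorem 3.*
Passes at the $m$ coordinate vectors reveal all matrices. It remains to show that $t=\lceil\sqrt\kappa\,\rceil$ passes suffice as well. With the Chebyshev polynomial $\mathcal T_{2t+1}$, define

$$\pi(u)=(-1)^t\,\frac{\mathcal T_{2t+1}(\sqrt{u/\kappa})}{(2t+1)\sqrt{u/\kappa}} .$$

This is a polynomial of degree $t$ with $\pi(0)=1$ and $u\,\pi(u)^2\le1/4$ on $[0,\kappa]$.

The vector $\lambda=A^{-1}(I-\pi(A))b$ can be computed in $t-1$ passes. One more pass gives all $A_k\lambda$. The residual $w=\pi(A)b$ satisfies $\frac12\|w\|^2\le\frac18\langle b,A^{-1}b\rangle=f^*/4$. By Lemma 5 and weak duality, all three tasks are solved. ■

## 4 Realization of a Resisting Oracle

### 4.1 Changing a Block Unnoticed

**Lemma 6** *Suppose that a call to a block with matrix $A_k$ returns the multiplier $\lambda$. If $E\succeq0$ and $E\lambda=0$, the same call has the same answer for the matrix $A_k+E$.*

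*Proof.*
The returned vector is $y=A_k\lambda=(A_k+E)\lambda$. For both matrices the cost function has gradient $\lambda$ and value $\frac12\langle\lambda,y\rangle$ at $y$. Since $-\lambda\in\partial\psi(y)$, the vector $y$ is the unique minimizer in both cases. ■

This leads to a game. An *adversary* holds positive semidefinite matrices $H_1,\dots,H_N$, initially zero. In each move an *opponent*, who may know these matrices, names a block $k$ and a vector. We call this vector a *pin* of block $k$, and we write $V_k$ for the span of the pins of block $k$ so far.

Between moves, the adversary may add to $H_k$ any positive semidefinite matrix that vanishes on $V_k$. Such an increment is called *legal*.

Throughout this section,

$$\rho=10^{-5},\qquad n=\max\{1,\lfloor\rho N\rfloor\}\ge\rho N/2 .$$

**Proposition 7** *There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge2$, let $T\ge1$ be an integer with $m\ge C_1T$, and let $\|b\|=1$. The adversary can play $Tn$ moves so that its final matrices $H_k$, and certain matrices $H_k'$ obtained from them by further legal increments, satisfy the following conditions with $H'=\sum_kH_k'$:*

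- *(a) $H'\preceq C_1I$.*
- *(b) There is an $x$ with $\langle b,x\rangle=1$, $\|x\|^2=T$ and $H_kx=0$ for all $k$.*
- *(c) $\langle b,\lambda\rangle^2\le C_1T\,\langle\lambda,H'\lambda\rangle$ for all $\lambda$.*

As in [16], we hide a chain of links $e_t-e_{t+1}$ in the blocks. The pins may soon span $\mathbb R^m$, however, so $e_t$ cannot be orthogonal to all of them. To make a link legal we have to change it to $e_t+d_t-e_{t+1}$.

The opponent could then bypass the chain by moving in the directions $d_t$. We prevent this by maintaining a second matrix that controls all directions orthogonal to the chain. Its rank must be $O(T)$, so that there is room for new vectors $e_t$. Its norm must be $O(1)$, so that the condition number is right.

We build this matrix with two barriers. The barrier technique is due to Batson, Spielman and Srivastava [3], and an online version was given by Cohen, Musco and Pachocki [6]. Here it is also applied to directions that the opponent has not yet pinned.

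### 4.2 Two Barriers

Let $N\ge1/\rho$ until the end of Section 4.3. Then $n\le\rho N$. A *state* consists of:

- a subspace $W$, spanned by the chain vectors already processed;
- subspaces $U_k\subseteq(V_k+W)^\perp$, with orthogonal projectors $P_k$;
- positive semidefinite matrices $B$ and $D$ that vanish on $W$.

The space $U_k$ contains the directions still available to the adversary in block $k$. With the orthogonal projector $P_W$ onto $W$, put

$$M=I-P_W-\frac1N\sum_kP_k,\qquad X=I-2M+B,\qquad Y=I+66M-B-\rho D. \tag{1}$$

Then $0\preceq M\preceq I$, and $M$ vanishes on $W$.

A state is *admissible* if $X$ and $Y$ are positive definite. Its potential is

$$\Psi=\operatorname{tr}(X^{-1}+X-2I)+\operatorname{tr}(Y^{-1}+Y-2I)\ge0 .$$

An admissible state is *stable* if

$$\|X^{-1}a\|\le12\|a\|\quad\text{and}\quad\|Y^{-1}a\|\le12\|a\|\qquad\text{for all }k\text{ and all }a\in U_k. \tag{2}$$

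A *repair* takes a block $k$, a unit vector $a\in U_k$ and a weight $\omega\ge0$. It replaces $U_k$ by $U_k\cap a^\perp$ and adds $\omega aa^\top$ to both $B$ and $H_k$. This increment of $H_k$ is legal.

**Lemma 8** *If a state is admissible but not stable, some repair keeps it admissible and lowers $\Psi$ by at least $1/N$. The repair can be chosen so that the decrease is at least $1$ whenever $\omega>0$.*

*Proof.*
Take a unit vector $a\in U_k$ that violates (2). Put

$$p=1/\|X^{-1}a\|,\qquad q=1/\|Y^{-1}a\|,\qquad\theta=64/N\le1 .$$

Then $\min\{p,q\}<1/12$. The repair adds $\sigma aa^\top$ to $X$ and $(\theta-\sigma)aa^\top$ to $Y$, where $\sigma=\omega-2/N$.

We have $0<\langle a,X^{-1}a\rangle\le1/p$. If $p+\sigma>0$, the matrix $X+\sigma aa^\top$ is therefore positive definite. For either sign of $\sigma$, the Sherman–Morrison formula gives

$$\operatorname{tr}(X+\sigma aa^\top)^{-1}-\operatorname{tr}X^{-1}=\frac{-\sigma p^{-2}}{1+\sigma\langle a,X^{-1}a\rangle}\le\frac1{p+\sigma}-\frac1p .$$

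The same argument applies to $Y$. Hence, if $p+\sigma>0$ and $q+\theta-\sigma>0$, the new state is admissible and $\Psi$ falls by at least $g-\theta$, where

$$g=\frac1p+\frac1q-\frac1{p+\sigma}-\frac1{q+\theta-\sigma}.$$

Both denominators are positive in each of the following cases.

*Case 1: $q\ge2p$.* Here $p<1/12$. Choose $\sigma=(q-p)/2$. Then

$$g\ge\frac1p+\frac1q-\frac4{p+q}=\frac{(q-p)^2}{pq(p+q)}\ge\frac1{6p}>2 .$$

In the remaining cases $q<2p$, which implies $q<1/6$.

*Case 2: $q<2p$ and $q\le\theta$.* Choose $\sigma=0$. Then $g=\frac1q-\frac1{q+\theta}\ge\frac1{2q}>3$.

*Case 3: $\theta<q<2p$.* Choose $\omega=0$, so that $\sigma=-\theta/32$ and $p+\sigma\ge p/2$. Then

$$\frac1{p+\sigma}-\frac1p\le\frac{\theta}{16p^2}\le\frac\theta{4q^2},\qquad \frac1q-\frac1{q+\theta-\sigma}\ge\frac{\theta}{q(q+\theta)}\ge\frac\theta{2q^2}.$$

Thus $g\ge\theta/(4q^2)\ge9\theta$, and $g-\theta\ge1/N$. ■

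### 4.3 Algorithm of the Adversary

**Algorithm 9 (Adversary)**

(0.) Start with $W=\{0\}$, $U_k=\mathbb R^m$ and $B=D=0$. This state is stable and has $\Psi=0$. Perform the following *stage* for $t=1,\dots,T$.

(1.) If $t=1$, put $e_1=b$. Otherwise choose a unit vector $e_t$ in one of the spaces $U_k$. It must be orthogonal to the ranges of $B$ and $D$ and to $V_{j(t-1)}$, and it must satisfy

$$\langle e_t,Me_t\rangle\le\rho^4/2. \tag{3}$$

For $t>1$, put $r_{t-1}=e_{t-1}+d_{t-1}-e_t$ and add $r_{t-1}r_{t-1}^\top$ to $H_{j(t-1)}$.

(2.) Let the opponent make $n$ moves. Do not yet update the spaces $U_k$.

(3.) Choose a block $j=j(t)$ that received no pin in this stage, has at most $T$ pins in total, and satisfies $\|e_t-P_je_t\|^2\le1/2$. Put

$$d_t=\frac{P_je_t}{\|P_je_t\|^2}-e_t .$$

(4.) Add $e_t$ to the span $W$ and add $d_td_t^\top$ to $D$. Replace each $U_k$ by $U_k\cap e_t^\perp\cap V_k^\perp$.

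(5.) Apply the repairs of Lemma 8 until the state is stable.

Step (5.) terminates because each repair lowers a dimension. The existence of $e_t$ is proved in Lemma 11. We first check the other steps.

Since $e_t\perp W$ before step (4.), we have

$$\frac1N\sum_k\|e_t-P_ke_t\|^2=\langle e_t,Me_t\rangle\le\rho^4/2. \tag{4}$$

The three requirements in step (3.) therefore exclude at most $\rho N$, $\rho N$ and $\rho^4N$ blocks, respectively. Hence $j(t)$ exists.

The vector $d_t$ is orthogonal to $W$ and to $e_t$, and $\|d_t\|^2=\|P_je_t\|^{-2}-1\le1$. Together with the choice of $e_t$, this shows that $B$ and $D$ still vanish on $W$ after step (4.).

The vector $e_t+d_t$ belongs to the old space $U_{j(t)}$. Block $j(t)$ receives no new pin before $r_t$ is inserted, and $e_{t+1}\perp V_{j(t)}$. Thus the increment $r_tr_t^\top$ is legal.

**Lemma 10** *There is an absolute constant $C_0$ such that step (4.) produces an admissible state, raises $\Psi$ by at most $C_0$, and raises $\operatorname{tr}M$ by at most $\rho$.*

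*Proof.*
Write $e=e_t$ and $d=d_t$. All other symbols refer to the stable state at the start of the stage.

Let $a_k=P_ke/\|P_ke\|$, with $a_k=0$ if $P_ke=0$. The projector onto $U_k\cap e^\perp$ is $P_k-a_ka_k^\top$. Each of the $n$ new pins removes at most one further unit vector $u_i$, which belongs to one of the old spaces $U_k$. Hence $M$ changes by

$$\Delta=\frac1N\sum_k(a_ka_k^\top-ee^\top)+\frac1N\sum_iu_iu_i^\top ,$$

and $\operatorname{tr}\Delta\le n/N\le\rho$.

We have $\|a_k-e\|^2\le2\|e-P_ke\|^2$. By (4) and the Cauchy–Schwarz inequality,

$$\frac1N\sum_k\|a_k-e\|\le\rho^2. \tag{5}$$

For every vector $a$,

$$\pm(aa^\top-ee^\top)\preceq\tfrac{\rho}{2}(a+e)(a+e)^\top+\tfrac1{2\rho}(a-e)(a-e)^\top .$$

Define

$$F=\frac1N\sum_k\Big[\tfrac\rho2(a_k+e)(a_k+e)^\top+\tfrac1{2\rho}(a_k-e)(a_k-e)^\top\Big]+\frac1N\sum_iu_iu_i^\top+\rho\,dd^\top .$$

Let $Z$ be either $X$ or $Y$, and let $Z_+$ be its value after step (4.). By (1), $Z_+\succeq Z-66F$.

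Each of the vectors $a_k$, $u_i$, $e$ and $e+d$ lies in one of the spaces $U_1,\dots,U_N$. Stability therefore gives

$$\|Z^{-1}(a_k\pm e)\|\le24,\qquad\|Z^{-1}u_i\|\le12,\qquad\|Z^{-1}d\|\le12(\sqrt2+1)\le30 .$$

Using $\langle v,Z^{-1}v\rangle\le\|v\|\,\|Z^{-1}v\|$ and (5), we obtain

$$\operatorname{tr}(Z^{-1}F)\le(24+12+12+30)\rho=78\rho,\qquad\operatorname{tr}(Z^{-2}F)\le\frac{288}\rho+1332\rho .$$

The first bound implies $66F\preceq Z/2$, so $Z_+$ is positive definite.

The inequality $(I-S)^{-1}\preceq I+2S$ holds for $0\preceq S\preceq I/2$. Applied to $S=66Z^{-1/2}FZ^{-1/2}$, it gives

$$\operatorname{tr}Z_+^{-1}\le\operatorname{tr}Z^{-1}+132\operatorname{tr}(Z^{-2}F).$$

Finally, $\operatorname{tr}(X+Y)$ rises by at most $64\rho$. The increase of $\Psi$ is thus bounded by an absolute constant. ■

**Lemma 11** *If $m\ge C_1T$ with a sufficiently large absolute constant $C_1$, then step (1.) can always be carried out.*

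*Proof.*
The potential starts at zero and remains nonnegative. By Lemma 10, its increases in the completed stages total at most $C_0T$. By Lemma 8, there have been at most $C_0TN$ repairs, and at most $C_0T$ of them had positive weight. Each repair raises $\operatorname{tr}M$ by $1/N$. Hence

$$\operatorname{tr}M\le(C_0+1)T,\qquad\operatorname{rank}B\le C_0T .$$

The average dimension of the spaces $U_k$ is $m-\dim W-\operatorname{tr}M$. So one of them has dimension at least $m-(C_0+2)T$. The orthogonality requirements remove at most $(C_0+2)T$ further dimensions. For large $C_1$, a subspace of dimension at least $m/2$ remains.

Some vector $e$ of an orthonormal basis of this subspace satisfies

$$\langle e,Me\rangle\le\frac{2\operatorname{tr}M}{m}\le\frac{2(C_0+1)}{C_1}.$$

This gives (3) for large $C_1$. ■

### 4.4 Proof of the Lower Bound

*Proof of Proposition 7.*
First let $N\ge1/\rho$ and run Algorithm 9. The vectors $e_1,\dots,e_T$ are an orthonormal basis of the final space $W$, and every $d_t$ is orthogonal to $W$.

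Put $x=e_1+\dots+e_T$. It is orthogonal to the links $r_1,\dots,r_{T-1}$. Since $Bx=0$, it is also orthogonal to every repair vector of positive weight. This proves (b).

Now put $r_T=e_T+d_T$. To obtain the matrices $H_k'$, add $\frac2NP_k$ to every $H_k$, and add $r_Tr_T^\top$ to $H_{j(T)}$. These increments are legal, and

$$H'=R+\sum_{t=1}^Tr_tr_t^\top,\qquad R:=B+\frac2N\sum_kP_k=X+I-2P_W .$$

The matrix $X$ is positive definite and acts as the identity on $W$, so $X\succeq P_W$. Since $Y$ is positive definite, $B+\rho D\preceq67I$. As $D$ vanishes on $W$, it follows that

$$I-P_W\preceq R\preceq69I,\qquad D\preceq\frac{67}\rho(I-P_W). \tag{6}$$

Each link is a sum of at most three vectors, so $\sum_tr_tr_t^\top\preceq6P_W+3D$. Together with (6), this proves (a).

The links telescope to $b=\sum_tr_t-\sum_td_t$. By the Cauchy–Schwarz inequality and (6),

$$\langle b,\lambda\rangle^2\le2T\Big(\sum_t\langle r_t,\lambda\rangle^2+\langle\lambda,D\lambda\rangle\Big)\le\frac{134}\rho\,T\,\langle\lambda,H'\lambda\rangle .$$

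This proves (c), after enlarging $C_1$ if necessary.

It remains to treat $2\le N<1/\rho$, where $n=1$. Put $e_1=b$. After move $t$, choose a block $j(t)$ different from the one just named. If $t<T$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all pins so far. This is possible for $m\ge2T$. Then add $r_tr_t^\top$ to $H_{j(t)}$, where $r_t=e_t-e_{t+1}$.

All pins of $j(t)$ were placed before $e_t$ was chosen, so this increment is legal. To obtain the matrices $H_k'$, add $e_Te_T^\top$ to $H_{j(T)}$. Conditions (a)–(c) follow as above with $d_t=0$ and $R=D=0$, without any need for (6). ■

*Proof of the lower bound in Theorem 3.*
Put

$$T=\Big\lfloor\frac{\min\{m,\sqrt\kappa\}}{3C_1}\Big\rfloor,\qquad K=5C_1T^2 .$$

Choose $C$ so large that $T\ge4/\rho$.

We answer each call using the current matrix $A_k=I/N+KH_k$ and treat the returned multiplier as a pin. If fewer than $Tn$ calls are made, we complete the game with zero pins. By Lemma 6, all answers are correct for both programs

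$$A_k=I/N+KH_k\qquad\text{and}\qquad A_k'=I/N+KH_k'$$

formed from the final matrices. Both programs satisfy Assumption 2, by (a) and $1+C_1K\le\kappa$.

Denote their optimal values by $f^*$ and $f'$. Conditions (b) and (c) give

$$f^*\ge\varphi(x/T)=\frac1{2T},\qquad f'\le\max_{s\in\mathbb R}\Big(s-\frac{Ks^2}{2C_1T}\Big)=\frac1{10T}. \tag{7}$$

Suppose that the method stops after at most $Tn-N$ calls.

- If it returns a value, this value cannot be within a factor two of both $f^*$ and $f'$.
- If it returns $\lambda$, append a pass of price calls at $\lambda$ before completing the game. The two dual functions then agree at $\lambda$. Hence $\varphi(\lambda)\le f'<f^*/2$, and the output is wrong for the first program.
- If it returns a feasible point, append a pass of resource calls at its components. The two costs of this point then agree and are at least $f^*>2f'$. The output is wrong for the second program.

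A correct method therefore makes more than $Tn-N\ge\rho NT/4$ calls on some program satisfying Assumption 2. ■

## 5 General Convex Programs and Unbounded Subproblems

The first consequence shows that cutting-plane methods with full passes can be nearly optimal among all deterministic decomposition methods.

**Corollary 12** *Let $N\ge2$, $m\ge C$ and $0<\varepsilon\le1/(10m^3)$. Consider all programs $(P)$ whose dual function is finite, is $1$-Lipschitz on the unit ball, and has a maximizer in that ball. The deterministic worst-case number of calls needed to find $\lambda$ with $\varphi(\lambda)\ge\max\varphi-\varepsilon$ is $\Omega(Nm)$ and $O(Nm\ln(1/\varepsilon))$.*

*Proof.*
A pass of price calls gives the value and a supergradient of $\varphi$. The center-of-gravity method needs $O(m\ln(1/\varepsilon))$ such evaluations [5, Section 2.1].

For the lower bound, take $\kappa=m^2$ in the preceding proof. By (7), a method with too few calls has dual error at least $2/(5T)\ge2/(5m)$ on the first program.

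Now multiply $b$ and all matrices by $1/(2m^2)$. Calls to the scaled and unscaled programs translate into each other. The scaled dual function is $1$-Lipschitz on the unit ball, and its maximizer $A^{-1}b$ lies in that ball. The error is at least $1/(5m^3)>\varepsilon$. ■

We next turn to the infinity point indicator of [12], which is the least squared norm of the gradient of the Lagrangian. The same lower bound appears here, already for linear programs.

Let block $k$ have free variables $x_k$, zero cost and contribution $y_k=G_kx_k$. Suppose that the columns of $G_k$ are an orthonormal basis of a subspace $L_k$, and let $\Pi_k$ be the orthogonal projector onto $L_k$. The Lagrangian subproblem is unbounded unless $\lambda\perp L_k$, and its indicator is

$$\eta_k(\lambda)=\|G_k^\top\lambda\|^2=\|\Pi_k\lambda\|^2 .$$

An *evaluation* returns $\eta_k(\lambda)$ and $\nabla\eta_k(\lambda)=2\Pi_k\lambda$ for one block.

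**Corollary 13** *Let $N\ge2$, $m\ge C_1$ and $\|b\|=1$. Suppose that either $(P)$ is feasible or $b$ has distance at least $m^{-1/2}$ from $L_1+\dots+L_N$. The deterministic worst-case number of evaluations needed to decide which case holds is $\Theta(Nm)$.*

*Proof.*
All projectors can be read with $Nm$ evaluations.

For the lower bound, play the game with $T=\lfloor m/C_1\rfloor$. Answer with $L_k=\operatorname{range}H_k$ and use $\lambda-\Pi_k\lambda$ as the pin. Legal increments enlarge $L_k$ only by vectors orthogonal to this pin, so they preserve $\Pi_k\lambda$.

For the matrices $H_k$, condition (b) shows that $b$ has distance at least $T^{-1/2}$ from the sum of the ranges. For the matrices $H_k'$, condition (c) gives $b\perp\ker H'$, so $b$ belongs to the sum of the ranges. Thus $Tn=\Omega(Nm)$ evaluations do not distinguish the two cases. ■

## 6 Randomized Decomposition of Quadratic Programs

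We prove Theorem 4 by constructing a preconditioner from price calls. We use the familiar sequence of regularized matrices $A+\tau I$ with decreasing $\tau$, as in [10].

Ghadiri et al. [8] construct preconditioners for distributed regression when each server can inspect the rows of its matrix. Our oracle supplies only products with $A_k$. We therefore sample the successive improvements of low-rank approximations.

For $S\succeq0$ and an $m\times\nu$ matrix $\Omega$, the Nyström approximation is

$$S\langle\Omega\rangle=S\Omega(\Omega^\top S\Omega)^+\Omega^\top S=S^{1/2}\Pi S^{1/2},$$

where $\Pi$ projects onto the range of $S^{1/2}\Omega$. It can be computed from $\nu$ products with $S$. It satisfies $0\preceq S\langle\Omega\rangle\preceq S$, and it increases when columns are appended to $\Omega$.

We need three known facts. In them, $c_2,C_2>0$ are absolute constants.

- **(F1)** Let $g_1,\dots,g_s$ be independent standard Gaussian vectors. With probability at least $1-2e^{-c_2s}$, the number $\frac2s\sum_i\langle g_i,Sg_i\rangle$ lies in $[\operatorname{tr}S,\,3\operatorname{tr}S]$. See [2].

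- **(F2)** Let $\Omega$ be standard Gaussian with an even number $\nu\ge8$ of columns. With probability at least $1-3e^{-\nu/2}$, we have $\|S-S\langle\Omega\rangle\|\le C_2\operatorname{tr}S/\nu$. This follows from [9, Corollary 10.9], applied to $S^{1/2}$ with target rank and oversampling both equal to $\nu/2$. For $\nu\ge m$ the approximation is almost surely exact.

- **(F3)** Let $Z_i$ be independent symmetric $m\times m$ matrices of mean zero with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq LI$. With probability at least $1-2me^{-c_2/L}$, we have $\|\sum_iZ_i\|\le1/12$. This is a case of the matrix Bernstein inequality [14].

**Lemma 14** *Let Assumption 2 hold and let a matrix $G\succeq A$ be known. With $O((N+m)\ell^2)$ price calls in expectation, one can compute a matrix $\hat A\succeq0$ such that*

$$-G/12\preceq\hat A-A\preceq G/12$$

*with probability at least $1-\delta/\kappa$. The bound on the expected cost holds for every positive definite input $G$.*

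*Proof.*
Put $S_k=G^{-1/2}A_kG^{-1/2}$. Then $\sum_kS_k\preceq I$, and a product with $S_k$ costs one price call. Let $J=\lceil\log_2m\rceil$, and let $s$ be the least even integer above a sufficiently large absolute multiple of $\ell$.

*Construction.* Use (F1) to compute estimates $t_k$ of the traces of the matrices $S_k$. If $\sum_kt_k>3m$, stop and return zero.

For each block, take a new Gaussian matrix with $2^Js$ columns. For $0\le j\le J$, let $S_{k,j}$ be the Nyström approximation formed from its first $2^js$ columns. Only some of these approximations will be computed. Almost surely $S_{k,J}=S_k$, and

$$0\preceq E_{k,j}:=S_{k,j}-S_{k,j-1}\preceq S_k-S_{k,j-1}\qquad(1\le j\le J).$$

Choose independent Bernoulli variables $\xi_{k,j}$ with means $p_{k,j}=\min\{1,2^{-j}t_k\}$. Compute

$$\hat S=\sum_k\Big(S_{k,0}+\sum_{j=1}^J\frac{\xi_{k,j}}{p_{k,j}}E_{k,j}\Big),\qquad\hat A=G^{1/2}\hat SG^{1/2}.$$

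*Cost.* The estimates $t_k$ and the matrices $S_{k,0}$ cost $2Ns$ calls. A selected increment $E_{k,j}$ costs at most $2^js$ calls. The expected total is therefore at most

$$2Ns+Js\sum_kt_k\le2Ns+3mJs=O((N+m)\ell^2).$$

*Accuracy.* By (F1), (F2) and a union bound, the inequalities

$$\operatorname{tr}S_k\le t_k\le3\operatorname{tr}S_k,\qquad\|E_{k,j}\|\le\frac{2C_2t_k}{2^js}$$

hold for all $k$ and $j$ with probability at least $1-\delta/(2\kappa)$. In that case the procedure does not stop early.

Condition on such a choice of all Gaussian vectors. The error $\hat S-\sum_kS_k$ is the sum of the independent mean-zero matrices

$$Z_{k,j}=(\xi_{k,j}/p_{k,j}-1)E_{k,j}.$$

These vanish when $p_{k,j}=1$. Otherwise, with $L=2C_2/s$,

$$\|Z_{k,j}\|\le\|E_{k,j}\|/p_{k,j}\le L,\qquad\mathbb EZ_{k,j}^2\preceq E_{k,j}^2/p_{k,j}\preceq LE_{k,j}.$$

Since $\sum_{k,j}E_{k,j}\preceq I$, fact (F3) bounds the norm of the error by $1/12$, except with probability at most $\delta/(2\kappa)$. ■

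*Proof of Theorem 4.*
We maintain a number $\tau>0$ and a matrix $G$ with

$$A+\tau I\preceq G\preceq6(A+\tau I). \tag{8}$$

Initially, $\tau=\kappa$ and $G=2\kappa I$.

Apply Lemma 14. If it succeeds, then $G/12\preceq(A+\tau I)/2$ gives

$$A+\tau I\preceq2(\hat A+\tau I)\preceq3(A+\tau I).$$

Replacing $G$ by $2(\hat A+\tau I)$ and then halving $\tau$ preserves (8).

After $\lceil\log_2\kappa\rceil\le\kappa$ rounds we have $\tau\le1$, and hence $A\preceq G\preceq12A$. All rounds succeed with probability at least $1-\delta$. Their expected cost is $O((N+m)\ell^3)$.

Now start from $\lambda^0=0$ and iterate

$$\lambda^{i+1}=\lambda^i+G^{-1}(b-A\lambda^i).$$

Each step costs one pass. It contracts the error $\lambda^i-A^{-1}b$ by a factor of at most $11/12$ in the norm induced by $A$. Consequently,

$$\tfrac12\|b-A\lambda^i\|^2\le\kappa\,(11/12)^{2i}f^* .$$

After $O(\ln(\kappa/\varepsilon))$ passes, Lemma 5 gives the required primal and dual solutions. ■
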